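# A Red-Blue Proof of the Shigeno–Iwata Bound for a Minimum Common Base of Two Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider two matroids of rank $r$ on $n$ elements that have a common base, with integer weights of absolute value at most $W$. Shigeno and Iwata proved that their scaling algorithm finds a minimum-weight common base in $\mathrm{O}((f+n)nr\log(rW))$ time, where $f$ is the cost of searching a set for a circuit or a cocircuit. We give a short proof based on the two classical coloring rules for a minimum spanning tree. The blue rule is applied in the first matroid and the red rule in the second, in any order, and a weight moves by $\varepsilon$ whenever one rule overrules the other. No bases have to be maintained, because the cocircuit or circuit that justified a color stays valid as long as the color lasts. The algorithm of Shigeno and Iwata is one particular order of applying the rules.

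**Keywords:** matroid intersection, red and blue rules, weight splitting, auction algorithm, cost scaling

## 1 Introduction

Let $M_1$ and $M_2$ be matroids on one ground set that have a common base, and let $w$ be an integral weight vector. The *minimum common base problem* asks for a common base of least weight. Classical algorithms, which use paths in an auxiliary graph, are due to J. Edmonds [5], E. L. Lawler [13], A. Frank [8], and C. Brezovec, G. Cornuéjols and F. Glover [4], among others. M. Shigeno and S. Iwata [15] avoided the auxiliary graph by combining Frank's weight splitting with the auction method of D. P. Bertsekas [1] and its scaling version [2]. Their main result [15, Theorem 10] is that this algorithm solves the problem in $\mathrm{O}((f+n)nr\log(rW))$ time.

This paper gives a simpler proof of that theorem. We start from the rules in R. E. Tarjan's treatment of minimum spanning trees [17, Chapter 6], whose matroid form can be found in D. C. Kozen [12]. The blue rule accepts a lightest element of a cocircuit, and the red rule rejects a heaviest element of a circuit. We split $w$ as $u+v$, color every element white, and run the blue rule on $(M_1,u)$ and the red rule on $(M_2,v)$. Each rule may overwrite the other's color, at the price of changing one weight by $\varepsilon$.

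The closest earlier analyses are those of [15], of S. Fujishige and X. Zhang [9], and of Shigeno and Iwata [16], with later presentations by T.-W. Tu [19] and by J. Blikstad and T.-W. Tu [3]. This line of work maintains a minimum base $B_i$ of each $M_i$. One checks that the updates preserve the minimality of both bases, that nothing enters $B_2\setminus B_1$, and that the split weights stay in step with a price vector (see [15, Observations 3–5] and [3, Claim 3.1]). The coloring rules replace these checks by three immediate facts:

- an extreme element of a cocircuit or circuit stays extreme while it keeps its color;
- no rule colors an element white;
- the colors given to an element alternate.

The analysis then needs only one exchange argument, the textbook one for the blue rule in a single matroid, and one chain of inequalities.

Several ingredients are inherited. Approximate splitting, its error bound, and the idea of bounding one price by the difference between the prices of two bases come from [15]. So does the use of the preceding scaling phase to estimate that difference. Starting from a trivial splitting, so that the first phase is not a special case, appears in [19]. Our procedure is also related to the approximation algorithm of C.-C. Huang and Y. Kobayashi [10]; see Remark 1. The contribution here is the symmetric recoloring formulation and the proof it gives. We claim no better running time, and faster algorithms are known in various oracle models [6, 9, 16, 19].

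Section 2 fixes notation and proves the lemma on a single matroid. Section 3 presents the recoloring algorithm. Section 4 counts its steps under scaling and deduces the theorem for the original algorithm of [15].

## 2 Preliminaries

We write $X+e$ for $X\cup\{e\}$, $X-e$ for $X\setminus\{e\}$, and $\chi_X$ for the characteristic vector of $X$. For $c\in\mathbf{Q}^E$, put $c(X)=\sum_{e\in X}c(e)$ and $\|c\|=\max_{e\in E}|c(e)|$. A base $X$ is *$c$-minimum* if it minimizes $c(X)$ among all bases.

We use the following elementary facts about a matroid $M$ on $E$ [14, Chapters 1 and 2].

- The complements of the bases are the bases of the dual matroid $M^*$. Passing to $M^*$ interchanges circuits and cocircuits.
- A set contains a base if and only if it meets every cocircuit. It lies in a base if and only if it contains no circuit.
- A circuit and a cocircuit never have exactly one common element.
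- Let $X$ be a base. For $e\notin X$, the only circuit in $X+e$ is the set $C(X|e)$ of all $g$ for which $X+e-g$ is a base. For $e\in X$, the only cocircuit in $(E\setminus X)+e$ is the set $C^*(X|e)$ of all $g$ for which $X-e+g$ is a base.

The next lemma is the usual justification of the two coloring rules [12, 17].

**Lemma 1.** *Let $M$ be a matroid on $E$, let $c\in\mathbf{Q}^E$, and let $e_1,\dots,e_k\in E$.*

(1) *If each $e_i$ minimizes $c$ on a cocircuit that misses $e_1,\dots,e_{i-1}$, then some $c$-minimum base contains all the $e_i$.*

(2) *If each $e_i$ maximizes $c$ on a circuit that misses $e_1,\dots,e_{i-1}$, then some $c$-minimum base contains none of the $e_i$.*

**Proof.** Suppose that a $c$-minimum base $X$ contains $e_1,\dots,e_{i-1}$ but not $e_i$. The circuit $C(X|e_i)$ meets the cocircuit given for $e_i$ in a second element $g$. Then $X+e_i-g$ is a base, is no heavier than $X$, and contains $e_1,\dots,e_i$. Induction gives (1). Statement (2) is (1) for $M^*$ and $-c$. ∎

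From now on, $M_1$ and $M_2$ are matroids of rank $r\ge1$ on a set $E$ of size $n$, and they have a common base. The vector $w$ is integral and $W=\|w\|$. To cover degenerate inputs, we take $W=1$ if $w=0$ and read $\log(rW)$ as at least $1$.

The computational model is that of [15]. Arithmetic operations have unit cost. In time $f$ we can find a cocircuit of $M_1$ inside a given set, or learn that there is none, and likewise for a circuit of $M_2$.

Call $(u,v)$ an *$\varepsilon$-certificate* for $B$ if $\|u+v-w\|\le\varepsilon$ and $B$ is both a $u$-minimum base of $M_1$ and a $v$-minimum base of $M_2$. In that case every common base $B'$ satisfies

$$w(B)\le u(B)+v(B)+r\varepsilon\le u(B')+v(B')+r\varepsilon\le w(B')+2r\varepsilon. \tag{2.1}$$

Since $w$ is integral, $B$ is a minimum common base when $\varepsilon<1/(2r)$. At the other extreme, $(0,0)$ is a $W$-certificate for every common base.

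## 3 The Recoloring Algorithm

The following procedure modifies $u$ and $v$ in place. One application of a rule is called a *step*. All choices are arbitrary, including the breaking of ties.

**Algorithm** *recolor*

*input*: vectors $u,v$ with $u+v=w$, and a number $\varepsilon>0$

Color every element white. Apply the following rules, in any order, until neither is applicable. Then output the set $B$ of blue elements.

> **Blue rule.** Take a cocircuit of $M_1$ with no blue element, and an element $e$ minimizing $u$ on it. If $e$ is red, decrease $v(e)$ by $\varepsilon$. Color $e$ blue.
>
> **Red rule.** Take a circuit of $M_2$ with no red element, and an element $e$ maximizing $v$ on it. If $e$ is blue, increase $u(e)$ by $\varepsilon$. Color $e$ red.

An element that has left white alternates between blue and red. Hence the increases of $u(e)$ alternate with the decreases of $v(e)$, and we can read off the following.

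**Observation 2.** *White elements have their initial weights, and $\|u+v-w\|\le\varepsilon$ at all times.*

The weights change in such a way that the classical invariant of the two rules survives.

**Lemma 3.** *Before and after each step, some $u$-minimum base of $M_1$ contains every blue element, and some $v$-minimum base of $M_2$ contains no red element.*

**Proof.** List the blue elements as $e_1,\dots,e_k$, in the order in which they last became blue. The cocircuit then used for $e_i$ misses $e_1,\dots,e_{i-1}$, since these were already blue. Since that step, $u(e_i)$ has not changed and no component of $u$ has decreased. So $e_i$ still minimizes $u$ on that cocircuit, and Lemma 1(1) applies.

In the same way Lemma 1(2) applies to the red elements, because $v(e)$ is constant while $e$ is red and no component of $v$ increases. ∎

**Lemma 4.** *If recolor stops with output $B$, then the final pair $(u,v)$ is an $\varepsilon$-certificate for $B$.*

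**Proof.** The set $B$ meets every cocircuit of $M_1$, so $|B|\ge r$. The set $N\supseteq B$ of non-red elements contains no circuit of $M_2$, so $|N|\le r$. Thus $B=N$ has $r$ elements, and both bases in Lemma 3 equal $B$. Observation 2 gives the bound on $u+v-w$. ∎

**Remark 1.** A blue step can be read as a proposal and a red step as a rejection, as in the salary adjustment process of A. S. Kelso and V. P. Crawford [11] and the stable matching framework of T. Fleiner [7]. Building on Fleiner's work, Huang and Kobayashi [10] approximate matroid intersection by repeatedly adding a cheapest available element and rejecting an extreme element of the resulting circuit; see also T. Terao [18]. The first half of our Lemma 3 corresponds to their Lemma 3.3. For the second matroid they prove a different invariant by circuit elimination (their Lemma 3.5). With three colors the two halves are dual to each other, and both matroids may start with arbitrary weights, as scaling requires.

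## 4 Scaling Approach

We call *recolor* for geometrically decreasing values of $\varepsilon$. Each pass through the loop below is a *phase*.

**Algorithm** *scaled-recolor*

*input*: the matroids $M_1,M_2$ and the vector $w$

1. Set $u:=0$, $v:=0$ and $\varepsilon:=W$.
2. While $\varepsilon\ge 1/(2r)$:
   - (a) optionally, change each component of $u$ by at most $\varepsilon$;
   - (b) set $v:=w-u$ and $\varepsilon:=\varepsilon/2$;
   - (c) run *recolor* on $u,v,\varepsilon$.
3. Output the last set $B$.

Line 2(a) may be skipped. We allow it so that the algorithm of [15] becomes a special case.

**Lemma 5.** *Every phase ends after at most $24nr$ steps.*

**Proof.** Let $\varepsilon$ be the value passed to *recolor*, and let $(u^\circ,v^\circ)$ be the pair held just before line 2(a). This pair is a $2\varepsilon$-certificate for some common base $A$. Indeed, in the first phase it is $(0,0)$ and $2\varepsilon=W$, and in later phases Lemma 4 applies.

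Consider a step that turns a blue element $e$ red. Just before this step, let $u,v$ be the weights, let $I$ be the blue set, and let $p\ge0$ be the total increase of $u$ since *recolor* was called. By Lemma 3 before the step, $M_1$ has a $u$-minimum base $X\supseteq I$. The step does not change $v$. So by Lemma 3 after the step, $M_2$ has a $v$-minimum base $Y$ whose elements are white or belong to $I-e$. Since $p$ vanishes on white elements,

$$p(Y)\le p(I)-p(e)\le p(X)-p(e).$$

Put $a=u-u^\circ$ and $b=v-v^\circ$. Line 2(a) gives $\|a-p\|\le2\varepsilon$. Observation 2 and the certificate give $\|a+b\|\le3\varepsilon$. As $X$ is $u$-minimum and $A$ is $u^\circ$-minimum in $M_1$, we have $a(X)\le a(A)$. Likewise $b(Y)\le b(A)$. Therefore

$$\begin{aligned}
p(e)\le p(X)-p(Y)&\le a(X)-a(Y)+4r\varepsilon\\
&\le a(X)+b(Y)+7r\varepsilon\\
&\le a(A)+b(A)+7r\varepsilon\le 10r\varepsilon .
\end{aligned}$$

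Now $p(e)/\varepsilon$ counts the earlier changes of $e$ from blue to red in this phase. Each element therefore makes at most $10r+1$ such changes. Its colors alternate, so it is colored at most $2(10r+1)+2\le24r$ times. ∎

There are $\lfloor\log_2(2rW)\rfloor+1$ phases. The last one calls *recolor* with $\varepsilon<1/(2r)$, so its output is optimal by Lemma 4 and (2.1). To perform a step, or to see that none is possible, search the non-blue elements for a cocircuit of $M_1$ and the non-red elements for a circuit of $M_2$, and scan a set that is found. This takes $\mathrm{O}(f+n)$ time. We have proved the following.

**Theorem 6.** *Let $w$ be integral and let $M_1,M_2$ have a common base. Every run of scaled-recolor outputs a minimum common base after $\mathrm{O}(nr\log(rW))$ steps. With line 2(a) skipped and the steps performed as above, it takes $\mathrm{O}((f+n)nr\log(rW))$ time.*

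It remains to recognize the scaling algorithm of [15], with its parameters $\varepsilon_0=W$ and $\mu=1/(2r)$, as one of these runs. That algorithm starts with $x=w$, $y=0$ and $\varepsilon=W$. While $\varepsilon\ge1/(2r)$, it halves $\varepsilon$ and executes the following phase. Subscripts on $C$ and $C^*$ indicate the matroid.

- **Start.** Set $\bar u:=x$ and $\bar v:=y$. Greedily find a $\bar u$-minimum base $B_1$ of $M_1$ and a $\bar v$-minimum base $B_2$ of $M_2$. Set $q:=\varepsilon\chi_{B_1}$.
- **Iteration,** repeated while there is an element $e^-\in B_1\setminus B_2$.
  - (i) Increase $\bar u(e^-)$ by $\varepsilon$. Let $e^+$ minimize $\bar u$ on $C_1^*(B_1|e^-)$. Set $B_1:=B_1-e^-+e^+$ and increase $q(e^+)$ by $\varepsilon$. If $e^+\notin B_2$, decrease $\bar v(e^+)$ by $\varepsilon$.
  - (ii) If $e^+\notin B_2$, let $e'$ maximize $\bar v$ on $C_2(B_2|e^+)$ and set $B_2:=B_2+e^+-e'$.
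- **End.** Set $x:=x+q$ and $y:=y-q$.

Its output is the final $B_1=B_2$. The sets $B_1$ and $B_2$ are always bases, by the description of $C$ and $C^*$ in Section 2. We shall not need to know that they remain minimum.

**Lemma 7.** *Every run of this algorithm carries out a run of scaled-recolor, with one or two steps for each iteration and with the same output.*

**Proof.** The translation is

$$\text{blue}=B_1\cap B_2,\quad \text{white}=B_2\setminus B_1,\quad \text{red}=E\setminus B_2,\quad u=\bar u+\varepsilon\chi_{B_1\setminus B_2},\quad v=\bar v. \tag{4.1}$$

*Start.* Call *recolor* on $(x,y)$. Each $e\in B_1$ minimizes $x$ on $C_1^*(B_1|e)$, which contains no other element of $B_1$. So the blue rule can color all of $B_1$, with no change of weights. Dually, the red rule can then color all of $E\setminus B_2$. This raises $u$ by $\varepsilon$ on $B_1\setminus B_2$ and establishes (4.1).

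*Iteration.* The cocircuit $C_1^*(B_1|e^-)$ meets $B_1$ only in the red element $e^-$. Hence it has no blue element, and $\bar u$ agrees with $u$ on it once $\bar u(e^-)$ has been increased. Thus (i) is a blue step on $e^+$. After it, (4.1) holds for the new $B_1$, with $B_2+e^+$ in place of $B_2$. If $e^+\in B_2$, we are done. Otherwise $C_2(B_2|e^+)\subseteq B_2+e^+$ has no red element, and (ii) is a red step on $e'$. This step raises $u(e')$ exactly when $e'\in B_1$, as (4.1) requires.

*End.* When $B_1=B_2$, neither rule applies and $u=\bar u$. Throughout the phase, $q(e)$ gains $\varepsilon$ whenever $e$ is put into $B_1$, and $\bar u(e)$ gains $\varepsilon$ whenever $e$ is taken out (both happen if $e^+=e^-$). So the new $x$ equals $u+\varepsilon\chi_{B_1}$, and the new $y$ is $w$ minus the new $x$. Lines 2(a) and 2(b) allow this choice. They also allow the initial choice $(w,0)$, since $\|w\|\le W$. ∎

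By Lemmas 5 and 7, each phase has at most $24nr$ iterations. An iteration takes $\mathrm{O}(f+n)$ time, since $C_1^*(B_1|e^-)$ and $C_2(B_2|e^+)$ are each found by one search. Each greedy computation needs one sort and $n$ searches, working in the dual for $M_1$, and so takes $\mathrm{O}((f+n)n)$ time. There are $\mathrm{O}(\log(rW))$ phases, and the output is optimal by Theorem 6. This gives the theorem in its original form.

**Theorem 8** (Shigeno and Iwata [15, Theorem 10])**.** *Let $w$ be integral and let $M_1,M_2$ have a common base. With $\varepsilon_0=W$ and $\mu=1/(2r)$, and however ties are broken, the scaling algorithm of [15] runs in $\mathrm{O}((f+n)nr\log(rW))$ time and outputs a minimum common base.*

## 5 Concluding Remarks

The $\mathrm{O}(nr\log(rW))$ bound on the number of steps is a property of the two coloring rules, whatever their order. The two bases and the greedy computations of [15] serve to select one such order. We have not optimized constants: for their own order, Shigeno and Iwata obtain $6nr$ iterations per phase, against the $24nr$ steps of Lemma 5.

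Section 3 does not use the existence of a common base. If there is none, Lemma 4 shows that *recolor* cannot stop. The algorithm can therefore also test feasibility, since a common base exists if and only if the first phase ends within $24nr$ steps.
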